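# A Short Convergence Proof for a Simplicial Algorithm for Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Kuno and Shiguro for their simplicial algorithm, which minimizes a concave function over a polytope using longest-edge bisection. The proof rests on one inequality: the gap between the upper and lower bounds is at most the sum of the differences between the objective value at the centroid of the selected simplex and the values at its vertices. Since no gradient appears in this estimate, continuous differentiability can be weakened to continuity on the initial simplex, provided that supergradients replace gradients and the local search never increases the objective. The same inequality bounds the number of iterations needed for a given accuracy.

**Key words:** Global optimization, concave minimization, branch-and-bound algorithm, simplicial algorithm, convergence proof.

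## 1 Introduction

The simplicial algorithm of Horst [3] minimizes a concave function $f$ over a polytope $D$ by covering $D$ with simplices and bounding $f$ from below on each. The usual bound for a simplex $\Delta$ comes from a linear program over $D\cap\Delta$. Kuno and Nagai [8] proposed solving a linear program over $D$ itself. Kuno and Shiguro [9] took as its cost vector the gradient of $f$ at the centroid of $\Delta$, and added a local search. Their main result [9, Theorem 4.2] states that, for continuously differentiable $f$, the algorithm either stops at a global minimizer or generates incumbents whose accumulation points are all global minimizers.

The difficulty is that the solution of the linear program may lie far from $\Delta$, however small $\Delta$ is. The proof in [9] handles this in the limit. It extracts an infinite nested sequence of simplices, and then a subsequence along which the solutions of the linear programs converge. It computes the limits of the gradients, intercepts and lower bounds, applies the tangent inequality at the limit point, and concludes by contradiction. We know of no other proof of this theorem; later work such as [7] concerns a different family of subdivision rules.

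In this paper, we apply the tangent inequality at the centroid, before any limit is taken. When it is summed over the vertices, the gradient cancels, and we obtain

$$
0\le \text{incumbent value}-\text{optimal value}\le\sum_{i=1}^{n+1}\bigl[f(\mathbf u)-f(\mathbf v_i)\bigr],
$$

where $\mathbf u$ and $\mathbf v_1,\dots,\mathbf v_{n+1}$ are the centroid and vertices of the selected simplex. Convergence then follows from the uniform continuity of $f$. The nested sequence, the subsequence of solutions, the continuity of the gradient and the final contradiction all become unnecessary.

Bounding the gap by a quantity that vanishes with the diameter is a standard strategy for branch-and-bound; see Schöbel and Scholz [11] and Dym [2, Appendix A]. The cancellation is also known, as the identity between the mean Bregman divergence to a centroid and the gap in Jensen's inequality [1]. Our contribution is the observation that this identity controls the relaxation of [9] on the whole feasible set. Like [9], we need the classical fact that bisection shrinks simplices. It is quoted there without proof, and we include a proof to keep the paper self-contained.

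Section 2 describes the algorithm and the bisection rule. Section 3 proves the inequality, and Section 4 deduces the theorem and an iteration bound. Section 5 gives two examples marking the limits of the argument, and Section 6 concludes.

## 2 Simplicial algorithm with bisection

Let $D\subset\mathbb R^n$ be a nonempty polytope contained in an $n$-simplex $\Delta^1$, and let $f$ be concave and continuous on $\Delta^1$. These assumptions stand throughout Sections 2–4. We consider

$$
\left|\begin{array}{ll}\text{minimize}&f(\mathbf x)\\ \text{subject to}&\mathbf x\in D,\end{array}\right.\tag{1}
$$

and write $z^*$ for the optimal value. The setting of [9] is the special case where $D=\{\mathbf x\mid \mathbf{Ax}=\mathbf b,\ \mathbf x\ge\mathbf 0\}$ and $f$ is concave and continuously differentiable on an open set containing $\Delta^1$.

### 2.1 Description of the algorithm

Let $\Delta\subset\Delta^1$ be an $n$-simplex with vertices $\mathbf v_1,\dots,\mathbf v_{n+1}$ and centroid $\mathbf u$. Choose a supergradient at $\mathbf u$, that is, a row vector $\mathbf c$ such that

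$$
f(\mathbf x)\le t(\mathbf x):=f(\mathbf u)+\mathbf c(\mathbf x-\mathbf u),\qquad \mathbf x\in\Delta^1.\tag{2}
$$

In the setting of [9], $\mathbf c=\nabla f(\mathbf u)$. In general, $\mathbf c$ exists because a finite concave function has a supergradient at every interior point of its domain [10, Theorem 23.4]. Put

$$
h(\mathbf x)=\mathbf{cx}+\delta,\qquad \delta=\min_i\{f(\mathbf v_i)-\mathbf{cv}_i\}.
$$

By concavity, $\delta$ is also the minimum of $f(\mathbf x)-\mathbf{cx}$ over $\Delta$, so $h\le f$ on $\Delta$. The relaxation is

$$
\mathrm R(\Delta)\ \left|\begin{array}{ll}\text{minimize}&h(\mathbf x)\\ \text{subject to}&\mathbf x\in D.\end{array}\right.
$$

Let $w(\Delta)$ be its optimal value and $\mathbf x(\Delta)$ the optimal vertex computed.

A *local search* is any finite procedure that takes a vertex of $D$ and returns a point of $D$ with no larger value of $f$. Returning the input is allowed. The procedure in [9] qualifies. It makes simplex pivots $\mathbf x\to\mathbf x'$ with $\nabla f(\mathbf x)(\mathbf x'-\mathbf x)\le0$, so $f(\mathbf x')\le f(\mathbf x)$ by concavity. The decrease is strict for nondegenerate pivots, and an anticycling rule handles the degenerate ones.

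Fix $\alpha\in(0,1/2]$. To *bisect* a simplex, take a longest edge $[\mathbf p,\mathbf q]$ in the Euclidean norm and the cut point $\mathbf v=(1-\alpha)\mathbf p+\alpha\mathbf q$. Replacing either $\mathbf p$ or $\mathbf q$ by $\mathbf v$ gives two simplices whose union is the original one.

With tolerance $\epsilon\ge0$ and no iteration limit ($K=+\infty$ in [9]), the algorithm is as follows.

**Algorithm simplicial_bb [9].** Solve $\mathrm R(\Delta^1)$ and obtain $\widetilde{\mathbf x}^1$ by local search from $\mathbf x(\Delta^1)$. Set $\mathcal L:=\{\Delta^1\}$. For $k=1,2,\dots$, write $\widetilde z^k=f(\widetilde{\mathbf x}^k)$ and perform these steps.

*Step 1.* Select $\Delta^k\in\mathcal L$ minimizing $w$.

*Step 2.* If $\widetilde z^k-w(\Delta^k)\le\epsilon$, stop and return $\widetilde{\mathbf x}^k$.

*Step 3.* Bisect $\Delta^k$ and replace it in $\mathcal L$ by its two parts. Solve their relaxations and run the local search from both solutions. Let $\widetilde{\mathbf x}^{k+1}$ be the best of the two resulting points and $\widetilde{\mathbf x}^k$. □

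Ties may be broken arbitrarily.

### 2.2 Diameters under bisection

The *depth* of a generated simplex is the number of bisections leading to it from $\Delta^1$. Let $\rho=\sqrt{1-\alpha(1-\alpha)}<1$. The following lemma and its method of proof are classical; see Kearfott [6] for $\alpha=1/2$, and [4, 12] for more general cuts.

**Lemma 2.1.** *A simplex of depth $j$ has diameter at most $\rho^{\lfloor j/n\rfloor}\operatorname{diam}\Delta^1$.*

*Proof.* Let $S_0\supset\dots\supset S_n$ arise by successive bisections, and let $d=\operatorname{diam}S_0$. It suffices to show $\operatorname{diam}S_n\le\rho d$. Recall that the diameter of a simplex is the length of its longest edge. If $S_i$ is cut at $\mathbf v\in[\mathbf p,\mathbf q]$, then every $\mathbf y\in S_i$ satisfies

$$
\begin{aligned}
\|\mathbf y-\mathbf v\|^2&=(1-\alpha)\|\mathbf y-\mathbf p\|^2+\alpha\|\mathbf y-\mathbf q\|^2-\alpha(1-\alpha)\|\mathbf p-\mathbf q\|^2\\
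&\le\rho^2\|\mathbf p-\mathbf q\|^2\le\rho^2d^2.
\end{aligned}
$$

Hence any edge longer than $\rho d$ in these simplices joins two vertices of $S_0$. If $S_n$ had such an edge, all $n$ cut edges would be longer than $\rho d$, and each bisection would discard a vertex of $S_0$. Only one vertex of $S_0$ would remain in $S_n$, too few to form that edge. □

## 3 Error of the linear relaxation

The function $h$ need not underestimate $f$ outside $\Delta$. The amount by which it falls below $f$, however, can be bounded on all of $\Delta^1$, so the location of $\mathbf x(\Delta)$ does not matter.

**Lemma 3.1.** *For every $n$-simplex $\Delta\subset\Delta^1$ with vertices $\mathbf v_1,\dots,\mathbf v_{n+1}$ and centroid $\mathbf u$,*

$$
f(\mathbf x(\Delta))-w(\Delta)\le\sum_{i=1}^{n+1}\bigl[f(\mathbf u)-f(\mathbf v_i)\bigr].\tag{3}
$$

*Proof.* For every $\mathbf x\in\Delta^1$,

$$
\begin{aligned}
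f(\mathbf x)-h(\mathbf x)\le t(\mathbf x)-h(\mathbf x)
&=\max_i\,[t(\mathbf v_i)-f(\mathbf v_i)]\\
&\le\sum_i[t(\mathbf v_i)-f(\mathbf v_i)]
=\sum_i[f(\mathbf u)-f(\mathbf v_i)].
\end{aligned}
$$

Both inequalities hold because $t-f\ge0$ by (2). The first equality is the definition of $\delta$, and the second follows from $\sum_i(\mathbf v_i-\mathbf u)=\mathbf 0$. Take $\mathbf x=\mathbf x(\Delta)$. □

## 4 Convergence and iteration bounds

### 4.1 Convergence proof

The following statement contains Theorem 4.2 of [9].

**Theorem 4.1.** *Let $f$ be concave and continuous on $\Delta^1$, and let $\epsilon=0$. If* simplicial_bb *stops at iteration $k$, then $\widetilde{\mathbf x}^k$ is a global minimizer of (1). Otherwise, $\widetilde z^k$ and $w(\Delta^k)$ both converge to $z^*$, and every accumulation point of $\{\widetilde{\mathbf x}^k\}$ is a global minimizer.*

*Proof.* The simplices in $\mathcal L$ always cover $D$. At iteration $k$, some $\Delta\in\mathcal L$ therefore contains a global minimizer $\mathbf x^*$, and its function $h$ gives $w(\Delta^k)\le w(\Delta)\le h(\mathbf x^*)\le f(\mathbf x^*)$. Moreover, a local search from $\mathbf x(\Delta^k)$ was run when $\Delta^k$ was created, and the incumbent value never increases. Thus

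$$
w(\Delta^k)\le z^*\le\widetilde z^k\le f(\mathbf x(\Delta^k)).\tag{4}
$$

If the algorithm stops, then $\widetilde z^k\le w(\Delta^k)$, and so $\widetilde z^k=z^*$.

Suppose it does not stop. No simplex is selected twice, and at most $2^j$ simplices have depth $j$. The depth of $\Delta^k$ therefore tends to infinity, and $\operatorname{diam}\Delta^k\to0$ by Lemma 2.1. Since $f$ is uniformly continuous on $\Delta^1$, Lemma 3.1 shows that the difference between the two ends of (4) tends to zero. Hence every term of (4) tends to $z^*$. As $D$ is closed and $f$ is continuous, every accumulation point of $\{\widetilde{\mathbf x}^k\}$ lies in $D$ and has value $z^*$. □

### 4.2 Number of iterations

The argument is quantitative, and it yields the finite termination result [9, Corollary 4.3] with an explicit bound. Let

$$
\mu(r)=\max\{|f(\mathbf x)-f(\mathbf y)|\mid \mathbf x,\mathbf y\in\Delta^1,\ \|\mathbf x-\mathbf y\|\le r\}.
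$$

For $\eta>0$, put $N(\eta)=2^{nj}$, where $j$ is the least nonnegative integer with $(n+1)\,\mu(\rho^j\operatorname{diam}\Delta^1)\le\eta$.

**Corollary 4.2.** *Let $f$ be concave and continuous on $\Delta^1$.*

(i) *If $\epsilon>0$, the algorithm stops at an iteration $k\le N(\epsilon)$, with $\widetilde z^k\le z^*+\epsilon$.*

(ii) *For any $\epsilon\ge0$ and $\eta>0$, we have $\widetilde z^k\le z^*+\eta$ at every iteration $k\ge N(\eta)$ that is reached.*

(iii) *If $\epsilon=0$ and the local search returns vertices of $D$, as in [9], the incumbent is a global minimizer after finitely many iterations.*

*Proof.* Fewer than $2^{nj}$ simplices have depth below $nj$. If iteration $N(\eta)$ is reached, some $\Delta^k$ with $k\le N(\eta)$ therefore has depth at least $nj$. For this $k$, Lemmas 2.1 and 3.1 and (4) give

$$
\widetilde z^k-z^*\le\widetilde z^k-w(\Delta^k)\le\eta.
$$

Since the incumbent value never increases, (ii) follows. Taking $\eta=\epsilon$ shows that the test in Step 2 succeeds by iteration $N(\epsilon)$. Whenever it succeeds, (4) gives $\widetilde z^k\le z^*+\epsilon$, which proves (i). For (iii), use Theorem 4.1 if the algorithm stops. Otherwise, apply (ii) with $\eta$ smaller than $f(\mathbf x)-z^*$ for each of the finitely many nonoptimal vertices $\mathbf x$ of $D$. □

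Part (iii) does not assert that the algorithm stops, because the lower bound may stay below $z^*$.

## 5 Examples

First, equality can hold in (3) in every dimension. Let $\Delta=\Delta^1$ be the convex hull of the origin and the unit coordinate vectors, let $D=\{\mathbf x\in\Delta\mid x_1\le2/3\}$, and let $f(\mathbf x)=\min\{0,\,2-3x_1\}$. Then $f$ vanishes on $D$, near the centroid, and at all vertices of $\Delta$ but one, where it equals $-1$. Hence $\mathbf c=\mathbf 0$ and $h\equiv-1$, and both sides of (3) equal $1$.

Second, continuity cannot be omitted from Theorem 4.1. Let $D=\Delta^1=[0,1]$, and take the concave function with $f(0)=0$ and $f(x)=2-x$ for $x>0$. Its slope at every centroid is $-1$, so every relaxation returns the local minimizer $x=1$. If the local search leaves this point unchanged, then $\widetilde z^k=1$ for all $k$, while $w(\Delta^k)\le z^*=0$. With $\epsilon=0$, the algorithm neither stops nor approaches the optimum.

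## 6 Conclusion

The convergence of the algorithm of Kuno and Shiguro reduces to inequality (3) and the classical decay of diameters under bisection. The inequality involves neither the shape of the simplex nor the size of the supergradient. The proof therefore also covers costs such as $\sum_i\sqrt{x_i}$ on a simplex in the nonnegative orthant, where gradients can be unbounded. The bound in Corollary 4.2 is a worst-case estimate that grows at least exponentially with $n$ once $j\ge1$. It uses no benefit from the local search, and so it does not explain the rapid discovery of good solutions observed in [9].
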